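# Sample Size and Learning Time in Single-Parent Genetic Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simple linear genetic programming (GP) algorithm is known to learn every linear pseudo-Boolean function with $n$ weights $\pm1$ in $O(n^2)$ generations, given order $n\log n$ fresh uniform examples per generation. We ask how far the sample size can be lowered by changing the algorithm. We consider all algorithms that pass a single function from one generation to the next and treat the variables symmetrically. Mutation, selection and computing power are otherwise unrestricted.

Suppose that the target has equally many weights of each sign and that each generation draws $z$ fresh examples. Up to a polynomial factor, every such algorithm needs $\exp(\Omega(n/(z\log 2z)))$ generations to get even 51% of the weights right. For *local* algorithms, which inspect the residuals and at most $n/8$ preselected variables per generation, the bound improves to $\exp(\Omega(n/z))$. We also give a local algorithm that learns every target in $O(n\log n)\cdot\exp(O(n/z))$ expected generations. The smallest sample size that permits polynomial learning time is therefore $\Theta(n/\log n)$ for local algorithms, and lies between $\Omega(n/\log^2 n)$ and $O(n/\log n)$ for the whole class.

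**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

**Keywords:** Genetic Programming, PAC Learning, Lower Bounds, Runtime Analysis

## 1. INTRODUCTION

Genetic programming judges its candidate functions on a sample of inputs, and the size of that sample governs the cost of a generation. Kötzing, Neumann and Spöhel [10] studied this in the *identification problem*, where a linear function with weights $\pm1$ has to be learned from uniformly random examples. Their algorithm, Linear GP, flips one weight and keeps the change unless it increases the error on a fresh sample. They bound its expected learning time by $O(n^2)$ for samples of size $c_0n\log n$, and they ask about mutations that flip several weights. The survey of Lissovoi and Oliveto [12] reports these upper bounds. We know of no published lower bound for this problem that covers a class of algorithms.

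It is natural to hope that other operators would manage with much smaller samples, perhaps at the price of more generations. We show that this hope fails for all symmetric algorithms that keep a single function between generations. With samples of size $o(n/\log^2 n)$, none of them learns a balanced target in polynomial time, even approximately. For local algorithms, which include Linear GP and its variants with few flips, we determine the trade-off. For every sample size $z$, the best expected learning time is $\exp(\Theta(n/z))$ up to polynomial factors. For general algorithms our bounds differ by a factor of order $\log 2z$ in the exponent.

For comparison, Erdős and Rényi [5] showed that $\Theta(n/\log n)$ random examples are necessary and sufficient to determine the target. So, up to a logarithmic factor, polynomially many samples help a single-parent algorithm only if one of them would have been enough.

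The closest earlier work is by Kinzel and Urbanczik [9]. They consider a perceptron with binary weights that sees one example and one bit of feedback per step. Using a large-$n$ expansion, they argue that no update can increase its expected overlap with the target. Like them, we average over all targets that look alike from the current function. Our setting adds two difficulties. Labels are exact and samples are large, so a sample can carry many bits about the target. Moreover, an algorithm may wait for a rare sample that is unusually informative. This strategy goes back to Hellman and Cover [7], and Section 5 shows that it helps here. We therefore have to control the information about individual weights on all but an exponentially small fraction of the samples.

Symmetry and limited memory are familiar restrictions in black-box complexity [11, 4, 3], and symmetry has been used for lower bounds on gradient descent [1]. Time-space lower bounds for learning, such as that of Raz [13], do not yield our result. Without symmetry, $n+O(\log n)$ bits of memory and one example per step suffice for polynomial time.

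Section 2 defines the class of algorithms. Section 3 bounds what one sample reveals about the weights that an algorithm decides to flip. Section 4 turns this into lower bounds on the runtime, and Section 5 presents the matching algorithm. We close with open questions.

## 2. PROBLEM AND ALGORITHMS

The target is $f_{\mathrm{OPT}}(x)=\sum_i w_ix_i$ on $\{0,1\}^n$, with $w\in\{-1,1\}^n$. It is *balanced* if $\sum_i w_i=0$. The current function $f$ has weight vector $h\in\{-1,1\}^n$, and position $i$ is *wrong* if $h_i\ne w_i$. As in [10], the *expected error* of $f$ is $\mathbb E|f(x)-f_{\mathrm{OPT}}(x)|$ for uniform $x$. The *learning time* is the number of generations until $h=w$ for the first time.

A *sample* of size $z$ is a uniformly random matrix $X\in\{0,1\}^{z\times n}$ together with the labels $y=Xw$. We write $X_i$ for the $i$th column, and we call $Xh-y$ the vector of *residuals*.

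A *rule* is a randomized map $\mathcal A$ that takes $(h,X,y)$ to a new weight vector $h'$. It is *symmetric* if, for every permutation $\pi$ of the positions, $\mathcal A(\pi h,\pi X,y)$ has the same distribution as $\pi\mathcal A(h,X,y)$. Here $\pi X$ is $X$ with its columns permuted.

A *single-parent algorithm* starts with a uniformly random $h$. In every generation it selects a symmetric rule, draws a fresh sample, and replaces $h$ by $\mathcal A(h,X,y)$. The choice of the rule may depend on the entire past, and even on the target.

Thus a generation may create any number of offspring with any symmetric operators, recombine them, and select among them by any loss function, with or without elitism. Parameter schedules, self-adjusting rates and records of earlier fitness values are covered by the choice of the rule. What is excluded is to act on knowledge about particular positions that is not stored in $h$.

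A symmetric rule is *local* if it works in two steps. It first chooses a set $U$ of at most $n/8$ positions without looking at the sample. It then uses the sample only through the residuals and the columns $X_i$, $i\in U$. These data determine the error, on every example, of every offspring that differs from $h$ only within $U$. An algorithm is *local* if all its rules are. Linear GP is local with $|U|=1$.

## 3. PROPERTIES OF UNIFORM SAMPLING

Exchanging two weights of the target shifts the labels by a short vector. We will show that the uncertainty about the other weights hides this shift. Hiding one entry of the data behind the randomness of the others is the idea of noiseless privacy [2]. We begin with small groups of positions, which hide the shift with constant probability.

We use two kinds of random *blocks* $\omega=(Z,Y)$ of size $m$, with $Y\in\mathbb Z^z$.

- In an *open block*, $Z$ consists of $m$ pairs of independent uniform vectors from $\{0,1\}^z$. If $D_1,\dots,D_m$ are the differences within the pairs, then $Y=\sum_l\eta_lD_l$, where the $\eta_l\in\{0,1\}$ are independent uniform bits.
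- In a *hidden block*, $Z$ is empty and $Y$ is the sum of $m$ independent uniform vectors from $\{0,1\}^z$.

Let $p(\omega)$ be the probability of $\omega$, and write $\omega+\Delta=(Z,Y+\Delta)$. The total variation distance between a block and its shift by $\Delta$ is
$$\kappa(\Delta)=\sum_\omega\max\{0,\,p(\omega)-p(\omega+\Delta)\}.$$

**LEMMA 1.** *For every $\Delta\in\{-1,0,1\}^z$,*
$$\kappa(\Delta)^2\le\frac{8z\ln(2m+3)}{m+1}\ \text{ for open blocks},\qquad \kappa(\Delta)^2\le\frac{2z}{m+1}\ \text{ for hidden blocks}.$$

PROOF. Consider an open block. Add an independent difference $D_0$ and an independent bit $\eta_0$, and put $Y^+=Y+\eta_0D_0$ and $\mathbf D=(D_0,\dots,D_m)$. The vector $Y^+$ takes at most $(2m+3)^z$ values. The bits are independent given $\mathbf D$, and the pairs $(\eta_l,D_l)$ are exchangeable. With mutual information measured in nats, this gives
$$(m+1)\,I(\eta_0;Y^+\mid\mathbf D)\le I(\eta_0,\dots,\eta_m;Y^+\mid\mathbf D)\le z\ln(2m+3).$$

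For fixed $\mathbf D$, let $v$ be the total variation distance between $Y$ and $Y+D_0$. Each of these two laws has distance $v/2$ from their average. By Pinsker's inequality, the mutual information of $\eta_0$ and $Y^+$ is therefore at least $v^2/2$. Since $\mathbb E v=\mathbb E\kappa(D_0)$, we obtain
$$\big(\mathbb E\kappa(D_0)\big)^2\le\frac{2z\ln(2m+3)}{m+1}.$$

It remains to pass from a random shift to a fixed one. Negating one coordinate of all $D_l$ preserves their law, so $\kappa(\Delta)$ depends only on the support of $\Delta$. Write $\Delta=\Delta'+\Delta''$ by tossing a fair coin for each coordinate $s$:

- if $\Delta_s\neq0$, let $(\Delta'_s,\Delta''_s)$ be $(\Delta_s,0)$ or $(0,\Delta_s)$;
- if $\Delta_s=0$, let it be $(0,0)$ or $(1,-1)$.

Each of $\Delta'$, $\Delta''$ and $D_0$ has a uniformly random support. By the triangle inequality, $\kappa(\Delta)\le\mathbb E\kappa(\Delta')+\mathbb E\kappa(\Delta'')=2\,\mathbb E\kappa(D_0)$. This proves the first bound.

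In a hidden block the coordinates of $Y$ are independent with law $b_m=\mathrm{Bin}(m,1/2)$. With $u(a)=(2a-m-1)/(m+1)$ we have $b_m(a)=(1-u(a))\,b_{m+1}(a)$ and $b_m(a-1)=(1+u(a))\,b_{m+1}(a)$. Hence
$$\sum_a\sqrt{b_m(a)b_m(a-1)}=\sum_a b_{m+1}(a)\sqrt{1-u(a)^2}\ \ge\ 1-\frac1{m+1}.$$
The Hellinger affinity $H$ of $Y$ and $Y+\Delta$ is thus at least $(1-\frac1{m+1})^z$. The claim follows from $\kappa(\Delta)^2\le1-H^2$. □

We now fix the parameters for this section and the next. Let $0<\beta\le1/8$, and put
$$\lambda=\beta/16,\qquad\varepsilon=\beta/64 .$$
For general rules we use open blocks with $m=\lceil Cz\ln 2z\rceil$. For local rules we use hidden blocks with $m=\lceil Cz\rceil$. In the first case $\ln(2m+3)\le\ln 2C+2\ln 2z$ whenever $C\ge2$. By Lemma 1 we can therefore choose $C=C(\beta)\ge2$, independently of $z$, such that in both cases
$$\kappa(\Delta)\le(\varepsilon/e)^2\quad\text{for all }\Delta\in\{-1,0,1\}^z. \tag{1}$$
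Let $k=\lfloor n/(10m)\rfloor$ and $K=\lfloor\varepsilon k\rfloor$. We assume that $n$ is large and that
$$n/m\ge16\beta^{-2}\ln(n+1). \tag{2}$$
In particular, $K\ge\varepsilon n/(20m)\ge1$.

Consider one generation, with a balanced target $w$, a current vector $h$ and a symmetric rule. Put $\rho=|\langle h,w\rangle|$. The sets $\{i:h_i=1\}$ and $\{i:h_i=-1\}$ are the two *classes*.

Let $\pi$ be a permutation that preserves the classes. Then $\pi X$ is again uniform, its labels under $\pi w$ are $y$, and the rule answers $\pi h'$ in distribution. So replacing $w$ by $\pi w$ does not change the law of $\langle h',w\rangle$. We may thus replace $w$ by a vector $W$ obtained by shuffling $w$ uniformly within each class.

The internal random choices of the rule, including $U$, are independent of $W$ and $X$. We fix them, and all bounds below hold for every such choice. Then $h'$ is determined by the *view* $V$. This is $(X,XW)$ for a general rule and $\big((X_i)_{i\in U},\,Xh-XW\big)$ for a local rule.

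Let $\sigma_i=h_iW_i$ if $\langle h,w\rangle\ge0$, and $\sigma_i=-h_iW_i$ otherwise. For a set $F$ of positions, write $\sigma(F)=\sum_{i\in F}\sigma_i$. As $W$ is balanced,
$$\sigma(Q)=\rho/2\quad\text{for each class }Q. \tag{3}$$

The next lemma says that the view hardly distinguishes two positions of the same class, even after $K$ other weights have been revealed. The shift can be absorbed by any one of $k$ independent blocks, and this makes the error term exponentially small. Averaging over the summand that absorbs a shift is also the device behind Stam's inequality for Fisher information [14].

**LEMMA 2.** *Let $\rho\le n/2$, and let $i\ne j$ lie in the same class. Let $G$ be a set of at most $K$ positions that is determined by $V$. Let $g\in[0,B]$ be determined by $V$ and $(W_l)_{l\in G}$, with $g=0$ whenever $G$ contains $i$ or $j$. Then*
$$\mathbb E[g\,(\sigma_j-\sigma_i)]\le8\varepsilon\,\mathbb E[g]+Be^{-\varepsilon k}.$$

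PROOF. Only outcomes with $\sigma_i\ne\sigma_j$ contribute to the left side, so we condition on this event. Let $\eta=1$ if $\sigma_j=1$, and $\eta=0$ otherwise. We first condition on further information in order to reach the following situation.

> (∗) There are disjoint sets $P_1,\dots,P_k$ of positions, none containing $i$ or $j$. Outside these sets all columns are fixed, and so are all weights except $W_i$ and $W_j$. The columns and weights in $P_b$ determine a block $\omega_b=(Z_b,Y_b)$. The bit $\eta$ is uniform, and $\eta$ and the data in $P_1,\dots,P_k$ are mutually independent. For a fixed $\Delta\in\{-1,0,1\}^z$, the view is determined by $Z_1,\dots,Z_k$ and $\eta\Delta+Y_1+\dots+Y_k$.

*General rules.* The larger class has at least $n/2$ positions. By (3), each sign of $W$ occurs in it at least $n/8$ times, and hence at least $n/10$ times outside $\{i,j\}$. Choose a uniformly random sequence of $mk$ disjoint unordered pairs from this class, avoiding $i$ and $j$, such that $W$ has opposite signs on each pair.

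The number of such sequences is the same for all $W$ with $W_i\neq W_j$. Therefore, given the pairs and the weights outside the pairs and $\{i,j\}$, the orientations of the pairs and the bit $\eta$ are independent and uniform. Condition also on the columns outside the pairs, and group the pairs into $k$ sets of $m$ pairs.

A pair $a<a'$ contributes $2\eta'D-D$ to $XW$, where $D=X_a-X_{a'}$ and $\eta'$ indicates $W_a=1$. Changing $\eta$ from 0 to 1 adds $2\Delta$ to $XW$, where $\Delta=\pm(X_i-X_j)$. This gives (∗) with open blocks.

*Local rules.* Condition on all weights outside $\{i,j\}$. At least $n/4$ positions $l$ have $W_l\neq h_l$, and at least $n/10$ of them lie outside $U\cup\{i,j\}$. Take $mk$ of these, split them into $k$ sets of size $m$, and condition on all other columns.

The residual vector is $2\sum_{l:W_l\ne h_l}h_lX_l$. Up to an additive constant, each $h_lX_l$ is uniform on $\{0,1\}^z$. This gives (∗) with hidden blocks, again with $\Delta=\pm(X_i-X_j)$.

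We now work in situation (∗). Call a block $\omega$ *good* if $p(\omega+\Delta)\ge(1-\varepsilon)p(\omega)$, and *bad* otherwise. A block is bad with probability at most $\kappa(\Delta)/\varepsilon$, which is at most $\varepsilon/e^2$ by (1). By the Chernoff bound, more than $\varepsilon k$ blocks are bad with probability at most $(e\cdot e^{-2})^{\varepsilon k}=e^{-\varepsilon k}$.

Let $g_b=g\cdot\mathbf 1\{G\cap P_b=\emptyset\}$. The set $G$ meets at most $\varepsilon k$ of the sets $P_b$. So whenever at most $\varepsilon k$ blocks are bad,
$$g\le\frac1{(1-2\varepsilon)k}\sum_{b=1}^k g_b\,\mathbf 1\{\omega_b\text{ good}\}. \tag{4}$$

Fix $b$, and condition on the data in all other sets. The variable $g_b$ either vanishes or reads no weight in $P_b\cup\{i,j\}$. It is therefore a function $\Gamma(\omega_b+\eta\Delta)\geq0$, and
$$\begin{aligned}\mathbb E[g_b\mathbf 1\{\omega_b\text{ good}\}\mid\eta=1]&=\sum_{\omega\text{ good}}p(\omega)\,\Gamma(\omega+\Delta)\\&\le\frac1{1-\varepsilon}\sum_\omega p(\omega+\Delta)\,\Gamma(\omega+\Delta)\le\frac{\mathbb E[g\mid\eta=0]}{1-\varepsilon}.\end{aligned}$$

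We average over the other sets, sum over $b$, and use (4). Since $(1-\varepsilon)(1-2\varepsilon)(1+4\varepsilon)\ge1$, this yields
$$\mathbb E[g\mid\eta=1]-\mathbb E[g\mid\eta=0]\le4\varepsilon\,\mathbb E[g\mid\eta=0]+Be^{-\varepsilon k}.$$
Finally, average over the information fixed in (∗) and multiply by $P(\sigma_i\ne\sigma_j)$. The left side becomes $\mathbb E[g(\sigma_j-\sigma_i)]$, and $P(\sigma_i\ne\sigma_j)\,\mathbb E[g\mid\eta=0]\le2\,\mathbb E[g]$. □

Now suppose that $\rho$ is linear in $n$. By (3), a typical position of either class has $\sigma_i$ positive on average. We show that the same holds for positions chosen with the help of the sample, however many are chosen.

**LEMMA 3.** *Let $\beta n\le\rho\le n/2$, and let $F$ be a set of positions determined by $V$. Put $\ell=\min\{|F|,K\}$, and let $\bar\sigma=\sigma(F)/|F|$, with $\bar\sigma=0$ if $F$ is empty. Then*
$$\mathbb E\exp\big(\lambda^2\ell-\lambda\ell\bar\sigma\big)\le1+\delta,\qquad\text{where }\delta=n^2e^{-K/2}.$$

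PROOF. Draw an independent, uniformly random ordering of all positions, and let $i_1,\dots,i_\ell$ be the first $\ell$ elements of $F$. For the moment we fix the ordering, so that this list is determined by $V$. For $0\le r\le K$ define
$$M_r=\prod_{q\le\min\{r,\ell\}}\frac{1-\lambda\sigma_{i_q}}{1-2\lambda^2}.$$
Then $0\le M_r\le B:=e^{2\lambda K}$.

Fix $1\le r\le K$ and a position $i$, and let $Q$ be the class of $i$. Put
$$G=\{i_q:q<r,\ q\le\ell\},\qquad g=M_{r-1}\,\mathbf 1\{\ell\ge r,\ i_r=i\}.$$
For each $j\in Q\setminus\{i\}$, apply Lemma 2 to $g\cdot\mathbf 1\{j\notin G\}$, and sum over $j$. The omitted terms $g(\sigma_j-\sigma_i)$ with $j\in G$ add up to at most $2Kg$. By (3),
$$\mathbb E\big[g\,(\rho/2-|Q|\sigma_i)\big]\le2K\,\mathbb E[g]+|Q|\big(8\varepsilon\,\mathbb E[g]+Be^{-\varepsilon k}\big).$$
We have $(\rho/2-2K)/|Q|\ge\beta/4$ and $\beta/4-8\varepsilon=2\lambda$. Hence
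$$\mathbb E[g\,(2\lambda-\sigma_i)]\le Be^{-\varepsilon k}.$$

Summing over $i$ gives
$$\mathbb E[M_r-M_{r-1}]=\frac{\lambda}{1-2\lambda^2}\,\mathbb E\big[M_{r-1}\mathbf 1\{\ell\ge r\}(2\lambda-\sigma_{i_r})\big]\le nBe^{-\varepsilon k}.$$
Thus $\mathbb E M_K\le1+nKe^{2\lambda K-\varepsilon k}\le1+\delta$.

The inequalities $1-\lambda\sigma_i\ge e^{-\lambda\sigma_i-\lambda^2}$ and $1/(1-2\lambda^2)\ge e^{2\lambda^2}$ show that
$$M_K\ge\exp\Big(\lambda^2\ell-\lambda\sum_{q\le\ell}\sigma_{i_q}\Big).$$
Given $V$ and $W$, the last sum has mean $\ell\bar\sigma$ over the random ordering. Jensen's inequality completes the proof. □

## 4. RUNTIME ANALYSIS

We can now prove the lower bound. The argument is an exponential drift estimate in the style of Hajek [6].

**THEOREM 4.** *For every $\gamma\in(0,1/4]$ there is a constant $c>0$ such that the following holds for all sufficiently large even $n$, all $z\geq 1$ and all $T\ge1$. Run a single-parent algorithm with sample size $z$ on a balanced target. The probability that, within $T$ generations, the current function has at least $(1/2+\gamma)n$ correct weights is at most*
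$$Tn^3\exp\Big(-\frac{cn}{z\ln 2z}\Big).$$
*If the algorithm is local, this probability is at most $Tn^3\exp(-cn/z)$.*

PROOF. Let $\beta=\gamma/2$, and take the parameters of Section 3. It suffices to prove the bound $Tn^3e^{-c'n/m}$ with $c'=\beta\lambda^2\varepsilon/20$. If (2) fails, this bound exceeds 1, because $c'\le\beta^2/16$. So we assume (2).

Having $(1/2+\gamma)n$ correct weights implies $\rho\ge4\beta n$. We use the potential
$$\Phi(\rho)=e^{\mu\rho},\qquad\mu=\frac{\lambda^2K}{2n},$$
which never exceeds $e^{\lambda^2K/2}$. Let $\rho'$ be the value of $\rho$ after one generation. We claim that, for every $h$ with $\rho<4\beta n$ and every admissible rule,
$$\mathbb E\,\Phi(\rho')\le\Phi(\rho)+5n^2e^{2\mu\beta n}. \tag{5}$$
As explained in Section 3, we may take $\rho'=|\langle h',W\rangle|$ and fix the internal random choices of the rule.

**Case 1: $\rho<\beta n$.** Let $v\in\{-1,1\}^n$ be fixed. By (3), $|\mathbb E\langle v,W\rangle|\le\rho$. Moreover, $\langle v,W\rangle=2\sum_{l:v_l=1}W_l$ is twice a sum of at most $n$ signs, drawn without replacement from two independent urns. Hoeffding's tail bound also holds for such sums [8, Theorem 4], and it gives
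$$P\big(|\langle v,W\rangle|\ge\rho+\beta n\big)\le2e^{-\beta^2n/8}.$$

For fixed $X$ there are at most $(n+1)^z$ label vectors, and hence at most that many possible vectors $h'$. By (2) and $m\ge z$, we have $(n+1)^z\le e^{\beta^2n/16}$. A union bound yields $P(\rho'\ge2\beta n)\le2e^{-\beta^2n/16}$. As $\lambda^2K/2\le\beta^2n/16$, we get $\mathbb E\Phi(\rho')\le e^{2\mu\beta n}+2$, which implies (5).

**Case 2: $\beta n\le\rho<4\beta n$.** Let $F$ be the set of flipped positions and $F^c$ its complement. Replacing $h'$ by $-h'$ does not change $\rho'$, so we may assume $|F|\le|F^c|$. We have
$$\rho=\sigma(F^c)+\sigma(F),\qquad\rho'=|\sigma(F^c)-\sigma(F)|.$$
If $|F|\le K$, then $\rho'=\rho-2\sigma(F)$, because $2K\le\rho$. If $|F|>K$ and both $\sigma(F)$ and $\sigma(F^c)$ are nonnegative, then $\rho'\le\rho$.

Let $\mathcal E$ be the remaining event, namely that $|F|>K$ and one of the two sums is negative. Let $F_0=F$ if $|F|\le K$, and $F_0=\emptyset$ otherwise. Then
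$$\Phi(\rho')\le\Phi(\rho)\,e^{-2\mu\sigma(F_0)}+e^{\lambda^2K/2}\,\mathbf 1_{\mathcal E}.$$

Lemma 3 for $F_0$ gives $\mathbb Ee^{-\lambda\sigma(F_0)}\le1+\delta$. Since $2\mu\le\lambda$, Jensen's inequality gives $\mathbb Ee^{-2\mu\sigma(F_0)}\le1+\delta$. Lemma 3 for $F$ and for $F^c$, together with Markov's inequality, gives
$$P(\mathcal E)\le2(1+\delta)e^{-\lambda^2K}\le4n^2e^{-\lambda^2K}.$$
Finally, $\delta\,\Phi(\rho)\le n^2$. Altogether $\mathbb E\Phi(\rho')\le\Phi(\rho)+5n^2$, and (5) follows.

The initial vector is uniform, so it has $\rho\ge\beta n$ with probability at most $2e^{-\beta^2n/2}$. Its expected potential is thus at most $e^{2\mu\beta n}+2$. Stop the process as soon as $\rho\ge4\beta n$. The rule of each generation is chosen before the sample is drawn, so (5) holds conditionally on the past. The stopped process therefore has expected potential at most $5n^2(T+1)e^{2\mu\beta n}$ after $T$ generations. By Markov's inequality, it has stopped with probability at most
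$$5n^2(T+1)e^{-2\mu\beta n}=5n^2(T+1)e^{-\beta\lambda^2K}\le Tn^3e^{-c'n/m}.\qquad\square$$

For Linear GP with large samples, approximation has better known time bounds than exact learning [10, Theorem 4]. Our lower bound applies to both. It holds even for an expected error of order $\sqrt n$, which is what a random guess achieves on a balanced target.

**COROLLARY 5.** *There is a constant $c>0$ such that, on a balanced target, every single-parent algorithm needs $\Omega(n^{-3}e^{cn/(z\ln 2z)})$ generations in expectation to reach an expected error below $\sqrt n/4$. A local algorithm needs $\Omega(n^{-3}e^{cn/z})$ generations.*

PROOF. Suppose that $t$ positions are wrong. Let $r$ and $r'$ be the residuals of two independent examples. Then $(r-r')/2$ is distributed as $\mathrm{Bin}(2t,1/2)-t$, so
$$\mathbb E|r|\ge\mathbb E|r-r'|/2=t\binom{2t}{t}4^{-t}\ge\sqrt t/2 .$$
An expected error below $\sqrt n/4$ thus requires $t<n/4$.

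Apply Theorem 4 with $\gamma=1/4$, and write its bound as $Tq$. If $q\le1/2$, the choice $T=\lfloor1/(2q)\rfloor$ shows that the expected time is at least $1/(4q)$. If $q>1/2$, the same bound holds because the initial function fails with probability at least $1/2$. □

## 5. A MATCHING ALGORITHM

We now show that the bound for local algorithms cannot be improved beyond the constant in the exponent and the polynomial factor. Algorithm 1 proposes one flip per generation, like Linear GP, but its selection differs in two ways. It works with differences of signed residuals, which removes their unknown mean. It also rejects most proposals, and favors those for which the evidence is unusually strong.

Let $z\ge2$ and $J=\lceil\lfloor z/2\rfloor/2\rceil$, so that $J\ge z/5$. Define $\varphi(a)=0$ for $a<J$, and
$$\varphi(a)=\exp\Big(\frac{7\sqrt n}{J}\big(\sqrt{\min\{a,3n\}}-\sqrt{3n}\big)\Big)\qquad\text{for }a\ge J.$$

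**Algorithm 1: Cautious linear GP.** Start with a uniformly random $h$, and repeat the following steps.

1. Pick a position $i$ uniformly at random.
2. Draw examples $x^1,\dots,x^z$, with residuals $r^1,\dots,r^z$.
3. For $s\le\lfloor z/2\rfloor$, put $d^s=x^{2s}-x^{2s-1}$ and $q^s=(r^{2s}-r^{2s-1})/2$.
4. If fewer than $J$ indices $s$ have $d_i^s\ne0$, keep $h$. Otherwise, let $A$ be the sum of $h_id^s_iq^s$ over the first $J$ such indices, and flip $h_i$ with probability $\varphi(A)$.

Only the residuals and the $i$th column are used, so the algorithm is local for $n\ge8$.

**THEOREM 6.** *For every target and every $z\ge2$, the expected learning time of Algorithm 1 is at most $8n(1+\ln n)\,e^{65n/z}$.*

PROOF. Let $p_0\ge1/2$ be the probability that at least $J$ indices have $d_i^s\neq0$. We have $q^s=\sum_{l\text{ wrong}}h_ld_l^s$. Suppose that $t-1$ positions other than $i$ are wrong, and condition on any $i$th column for which $A$ is computed. Then $A=N+J$ if $i$ is wrong, and $A=N$ otherwise, where $N$ has the law
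$$P(a)=\binom{2M}{M+a}4^{-M},\qquad M=J(t-1).$$

The number of wrong positions is therefore a birth-and-death chain. Its probabilities of moving from $t$ to $t-1$ and from $t-1$ to $t$ are
$$p_t^-=\frac tn\,p_0\,\mathbb E\varphi(N+J),\qquad p_{t-1}^+=\frac{n-t+1}{n}\,p_0\,\mathbb E\varphi(N).$$
We have $N\ge0$ with probability at least $1/2$, and $\varphi(a)\ge e^{-13n/J}$ for $a\ge J$. Hence
$$p_t^-\ge\frac{t}{4n}\,e^{-65n/z}. \tag{6}$$

Next we show that $p_{t-1}^+\le p_t^-/2$. Put $L=\ln(4n/t)$. We split the values $a\ge J$ into two ranges.

*Large values: $a\ge tL$.* For $1\le b\le M$,
$$\frac{P(b-1)}{P(b)}=\frac{M+b}{M-b+1}\ge\exp\Big(\frac{2(2b-1)}{2M+1}\Big).$$
For $J\le a\le M$, multiply these inequalities over $a-J<b\le a$. This gives
$$\frac{P(a-J)}{P(a)}\ge\exp\Big(\frac{2J(2a-J)}{2M+1}\Big)\ge e^{a/t}.$$
So $P(a)\le e^{-L}P(a-J)$ throughout this range. For $a>M$ this is trivial.

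*Small values: $J\le a<tL$.* Here $a+J\le2tL\le8n/e<3n$. Thus
$$\ln\frac{\varphi(a+J)}{\varphi(a)}\ge\frac{7\sqrt n}{2\sqrt{2tL}}=7\sqrt{\frac{e^L}{32L}}\ge L,$$
where we used $e^L/L^3\ge e^3/27>32/49$. So $\varphi(a)\le e^{-L}\varphi(a+J)$ in this range.

Each range therefore contributes at most $e^{-L}\,\mathbb E\varphi(N+J)$ to $\mathbb E\varphi(N)=\sum_a\varphi(a)P(a)$. It follows that $\mathbb E\varphi(N)\le\frac t{2n}\mathbb E\varphi(N+J)$, and hence $p_{t-1}^+\le p_t^-/2$.

Let $E_t$ be the expected time to get from $t$ to $t-1$. Then $p_n^-E_n=1$, and for $t<n$,
$$p_t^-E_t=1+p_t^+E_{t+1}\le1+\tfrac12\,p_{t+1}^-E_{t+1}.$$
By downward induction, $E_t\le2/p_t^-$. Summing over $t$ and using (6) proves the theorem. □

In particular, $n$ examples per generation suffice for $O(n\log n)$ expected generations. Together with the lower bounds, Theorem 6 gives the following picture.

**COROLLARY 7.** *Let $n$ be even, and measure the expected learning time on the worst target.*

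1. *For every $z\ge1$, the best local algorithm takes $\exp(\Theta(n/z))$ generations, up to factors polynomial in $n$.*
2. *Some local algorithm takes polynomially many generations if and only if $z=\Omega(n/\log n)$.*
3. *Every single-parent algorithm that takes polynomially many generations has $z=\Omega(n/\log^2n)$.*

PROOF. Combine Corollary 5 with Theorem 6. For $z=1$, use the algorithm that always flips a uniformly random weight. This is the simple random walk on the cube. Its expected return time to a vertex is $2^n$, so it reaches a given neighbor in expected time $2^n-1$ and any target in expected time at most $n2^n$. □

The symmetry assumption cannot be dropped. If a rule may refer to one remembered position $i$, then Algorithm 1 with $z=n$ can be carried out one example at a time. Besides $h$ and $i$, it only stores the running sum $A$, two counters, and the residual and $i$th entry of the previous example. These take $O(\log n)$ bits, and the target is found after $O(n^2\log n)$ expected generations of sample size 1. By Theorem 4, every single-parent algorithm needs exponential time on a balanced target at this sample size.

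## 6. CONCLUSIONS

The sample size of order $n\log n$ used in [10] is within polylogarithmic factors of what any symmetric single-parent algorithm needs for polynomial learning time. A different selection rule saves a factor of order $\log^2n$. No local algorithm saves more, and no single-parent algorithm saves more than a factor of order $\log^3n$, however many weights it flips. For samples of size $n^{1-\Omega(1)}$, remembering one position makes the difference between superpolynomial and polynomial time.

We have not closed the logarithmic gap for rules that read the whole sample. It arises in Lemma 1, where each exact label is charged $\ln(2m+3)$ nats, and we expect $n/z$ to be the right exponent for these rules as well. It would also be of interest to find the constant in the exponent for local algorithms, and the corresponding trade-off for input distributions other than the uniform one.
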